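# Reinforcement Learning for the Calmar Ratio: The Exact Trade-off between Reward and Drawdown in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) theory for ratio maximization covers ratios determined by long-run averages. It does not cover the Calmar ratio, whose denominator, the maximum drawdown, depends on the worst stretch of the trajectory. This paper determines, for finite irreducible Markov decision processes, the least expected drawdown of a cost signal that is compatible with regret $R$ over $T$ steps. If the underlying constrained problem has a unique Lagrange multiplier, the answer is an explicit combination of $\log(T/R)$ and $\log R$, up to an additive constant. Otherwise it is asymptotic to an explicit multiple of $T/R$. The optimal Calmar ratio follows to second order. To first order, its numerator and denominator can be optimized separately, and stationary policies can lose an arbitrarily large factor. A model-free algorithm attains these limits from a single trajectory, with the drawdown incurred during exploration included.

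## 1. Introduction

Many performance criteria divide a reward by a measure of cost or risk. Suttle et al. (2021) motivate RL for such criteria by safe RL and by the Sharpe, Calmar, Sortino and Omega ratios. They give convergent algorithms for the ratio of two long-run averages in a Markov decision process (MDP).

When computed from one-step returns, three of these four ratios are functions of a stationary distribution. The Calmar ratio (Young, 1991) is the exception. It divides the average return by the largest loss suffered over any time window. The same quantity matters for safety. An average-cost constraint permits long periods of overspending, and the largest overspend on any window is the reserve of capital, energy or buffer space that the system needs.

**Contribution.** First, we determine how much drawdown an agent must accept in exchange for reward, over all history-dependent policies. Apart from a trivial case, every strictly feasible irreducible MDP obeys one of two laws (Theorems 1 and 2):

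$$(\ell_\downarrow+\ell_\uparrow)\log\frac TR+\ell_*\log R+O(1)\qquad\text{or}\qquad(1+o(1))\,\frac{w\sigma^2T}{2R}.$$

The coefficients, defined in Section 2, come from auxiliary MDPs on the original state space. The main new tool is a potential built from three exponential submartingales. It has positive drift unless the agent pays regret.

Second, we find the optimal expected Calmar ratio (Theorem 3). Unless profit is possible with bounded drawdown, it equals

$$\frac{g^*}{\ell_*\log T+(\ell_\uparrow-\ell_*)\log\log T+O(1)}.$$

Here $g^*$ is the gain of the most profitable stationary policy and $\ell_*$ is the risk scale of the safest one. These two policies may differ.

Third, we give a model-free algorithm that attains both laws (Theorem 4). One version needs neither tuning nor a horizon, and attains the optimal Calmar ratio, to the precision above, at all large $T$ simultaneously.

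**Related Work.** Suttle et al. (2021) solve cost-aware MDPs through auxiliary rewards $r-\rho c$, combining an outer scalar search with relative value iteration (RVI) Q-learning (Abounadi et al., 2001). We keep this architecture and use batched updates as in Kearns & Singh (1999). Dynamic programming methods now also exist for the steady-state Sharpe ratio (Ma et al., 2025) and the Omega ratio (arXiv:2612.16322).

Logarithmic growth of the maximum drawdown is classical for a fixed Markov chain (Karlin & Dembo, 1992) and for Brownian motion (Magdon-Ismail et al., 2004). Reducing exposure as the drawdown grows goes back to Grossman & Zhou (1993). Recent work treats robust drawdown limits (Hsieh, 2026) and time spent in drawdown (Sekine & Wunsch, 2026). Our risk scales are reciprocals of controlled Lundberg exponents. The submartingale argument for a single such exponent comes from ruin theory (Gaier et al., 2003), and the associated optimality equation from Howard & Matheson (1972).

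The closest trade-off results concern mean backlog in controlled queues. Polynomial and logarithmic laws appear in Berry & Gallager (2002), Neely (2007), Vineeth & Mukherji (2013) and Qu & Varma (2026). The idea of drifting toward the middle of a buffer comes from this literature. Exact leading constants are known for particular queues (Spencer et al., 2014), and the factor $\sigma^2/2$ in our second law is familiar from reflected Brownian motion (Harrison, 1985). With unknown statistics, Huang et al. (2014) obtain backlog $O(\log^2(1/\epsilon))$ at utility loss $\epsilon$. Kumar & Kleinberg (2022) use logarithmic thresholds in bandits with replenishable resources. To our knowledge, the exact frontier and the optimal Calmar ratio have not been determined for general irreducible MDPs, even with a known model.

## 2. Background and Model

**Reinforcement Learning.** The state and action sets $\mathcal S,\mathcal A$ are finite, $S=|\mathcal S|$, and the initial state is arbitrary. At time $t$ the agent chooses $a_t$ and observes $(r_t,c_t,s_{t+1})\sim p(\cdot\mid s_t,a_t)$. This law has finite support in $[-1,1]^2\times\mathcal S$, and $\mathbb E_{s,a}$ denotes expectation over one outcome $(r,c,s')$. Costs are measured net of an allowance, so they may be negative.

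A *policy* may be randomized and history-dependent. A *rule* is a deterministic stationary policy, and $J_f(\pi)$ is the long-run average of $f$ under rule $\pi$. For a set $B$ of state-action pairs, $\pi\in B$ means that $\pi$ uses only pairs in $B$. Constants $C<\infty$, $\eta>0$, and those in $O(\cdot)$, depend only on the MDP and may change from line to line.

**Assumption 1.** *Every rule induces an irreducible Markov chain.*

**Assumption 2.** *Some rule has $J_c(\pi)<0$.*

The function $g(\lambda)=\max_\pi[J_r(\pi)-\lambda J_c(\pi)]$ is convex and piecewise linear. On $[0,\infty)$ it attains its minimum $g^*$ on a compact interval $[\lambda_-,\lambda_+]$. By duality, $g^*$ is the best average reward subject to nonpositive average cost (Altman, 1999).

**Drawdown-Aware MDP.** We study the following quantities.

**Definition 1.** *The drawdown is given by $Z_0=0$ and $Z_{t+1}=(Z_t+c_t)^+$. The maximum drawdown and the regret are*

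$$D_T=\max_{t\le T}Z_t=\max_{0\le i\le j\le T}\sum_{t=i}^{j-1}c_t,\qquad \mathrm{Reg}_T=Tg^*-\mathbb E\sum_{t<T}r_t.$$

*The frontier $\mathcal D(T,R)$ is the infimum of $\mathbb ED_T$ over policies with $\mathrm{Reg}_T\le R$. When $c=-r$, the Calmar ratio is $\mathrm{Cal}_T=\bar r_T/(1+D_T)$, where $\bar r_T=T^{-1}\sum_{t<T}r_t$.*

The added $1$ prevents division by zero.

Call a rule *flat* if, for some function $\varphi$, all its possible outcomes satisfy $c=\varphi(s)-\varphi(s')$. Holding cash is an example. A flat rule with $J_r=g^*$ has bounded regret and bounded drawdown, so there is no trade-off. We exclude this case and allow all other flat rules.

**Assumption 3.** *No flat rule has $J_r(\pi)=g^*$.*

Assumptions 1–3 hold throughout.

**Auxiliary MDPs.** Let $h_\lambda$ solve the average-reward optimality equation for $r-\lambda c$ (Puterman, 2014). Define

$$\Delta_\lambda(s,a)=g(\lambda)+h_\lambda(s)-\mathbb E_{s,a}[r-\lambda c+h_\lambda(s')]\ge0,\qquad F_\lambda=\{\Delta_\lambda=0\}.$$

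By irreducibility, a rule is optimal at $\lambda$ exactly when it lies in $F_\lambda$, and $h_\lambda$ is then its bias up to a constant. Thus $\Delta_\lambda$ is affine on each linear piece of $g$, and Lipschitz in $\lambda$.

Put $F=F_{\lambda_-}\cap F_{\lambda_+}$. Any rule optimal at the midpoint of $[\lambda_-,\lambda_+]$ lies in $F$. By Assumption 3, no rule in $F$ is flat. The slopes of $g$ show that $F_{\lambda_+}$ contains a rule with $J_c<0$. If $\lambda_->0$, they also show that $F_{\lambda_-}$ contains a rule with $J_c>0$.

Let $L_T=Z_T-Z_0-\sum_{t<T}c_t$ be the unused allowance. It is nondecreasing and grows only on steps ending at $Z=0$. For $\lambda\in[\lambda_-,\lambda_+]$, telescoping gives

$$\mathrm{Reg}_T=\mathbb E\Big[\sum_{t<T}\Delta_\lambda(s_t,a_t)+\lambda L_T-\lambda Z_T\Big]+O(1).\tag{1}$$

Let $N_T$ count the steps that use pairs outside $F$, and define the *waste* $W_T=N_T+\lambda_+L_T$. Adding (1) at $\lambda_-$ and $\lambda_+$ gives

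$$\mathrm{Reg}_T\le C(\mathbb EW_T+1),\qquad \mathbb EW_T\le C(\mathrm{Reg}_T^++\lambda_+\mathbb ED_T+1).\tag{2}$$

**Risk Scales.** For $f=\pm c$, let $\Lambda^f_\pi(\theta)$ be the logarithm of the spectral radius of the matrix with entries $\mathbb E_{s,\pi(s)}[e^{\theta f}\mathbf 1\{s'=x\}]$, for $s,x\in\mathcal S$. This function is convex and analytic and vanishes at $0$. Its first two derivatives there are $J_f(\pi)$ and the asymptotic variance of $\sum f_t$ (Asmussen, 2003, Ch. XI). Hence

$$\ell^f(\pi)=\inf\{\ell>0:\Lambda^f_\pi(1/\ell)<0\}$$

is finite exactly when $J_f(\pi)<0$. There are two cases.

*Case I: $\lambda_-=\lambda_+=\lambda$.* Define

$$\ell_*=\min_\pi\ell^c(\pi),\qquad \ell_\uparrow=\min_{\pi\in F}\ell^c(\pi),\qquad \ell_\downarrow=\begin{cases}\min_{\pi\in F}\ell^{-c}(\pi),&\lambda>0,\\0,&\lambda=0.\end{cases}$$

All three are finite and $\ell_*\le\ell_\uparrow$. Put $\bar\ell=\ell_\uparrow+\ell_\downarrow$ and

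$$\Psi(T,R)=\bar\ell\log(T/R)+\ell_*\log R.$$

Multiplying $R$ by a constant changes $\Psi$ by $O(1)$.

*Case II: $w=\lambda_+-\lambda_->0$.* Let $h=(h_{\lambda_-}-h_{\lambda_+})/w$, shifted so that $\min h=0$. Define

$$y=c+h(s')-h(s),\qquad m(s,a)=\mathbb E_{s,a}[y],\qquad \sigma^2=\min_{\pi\in F}J_{y^2}(\pi).$$

Since $F$ contains no flat rule, $\sigma^2>0$. Subtraction gives

$$\Delta_{\lambda_+}-\Delta_{\lambda_-}=wm.\tag{3}$$

So $m=0$ on $F$, and $m<0$ on $F_{\lambda_+}\setminus F$, and $m>0$ on $F_{\lambda_-}\setminus F$. Because $J_c=J_m$, the second of these sets is nonempty. So is the third if $\lambda_->0$.

## 3. Algorithms

We first describe a controller for a known model, and then an algorithm that learns its parameters.

**Threshold Control.** The controller switches among three rules according to the current drawdown.

> **Algorithm 1** Threshold controller
>
> **Parameters:** the case, rules $\pi_1,\pi_2,\pi_3$, and levels $1\le z_1\le z_2$.
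>
> **repeat**
> - If $Z<z_1$, play $\pi_1$ for one step.
> - If $z_1\le Z\le z_2$, play $\pi_2$ for one step.
> - If $Z>z_2$, run a *spell*. Draw $G\ge1$ with $\mathbb P(G=j)=2^{-j}$ in Case I, or set $G=1$ in Case II. Play $\pi_3$ until either $Z<z_1$, or at least $G$ steps have passed and $Z\le z_2$.

The random duration $G$ keeps the process from being trapped in a cycle around $z_2$. We call the parameters *tuned for* $\epsilon\in(0,1]$ under the following conditions.

In Case I, $\pi_1,\pi_2,\pi_3$ attain the minima defining $\ell_\downarrow,\ell_\uparrow,\ell_*$, with $\pi_1=\pi_2$ if $\lambda=0$. With $\beta=\log(1/\epsilon)$, the levels satisfy

$$z_1\ge\ell_\downarrow\beta+S+1,\qquad z_2-z_1\ge\ell_\uparrow\beta+S+1,\qquad z_2\le\bar\ell\beta+2S+8.$$

In Case II, $z_2=1/\epsilon$ and $z_1=\sqrt{z_2}$. The rule $\pi_2\in F$ attains $\sigma^2$. The rule $\pi_3$ is $\pi_2$ changed at one state to use a pair in $F_{\lambda_+}\setminus F$. The rule $\pi_1$ is obtained in the same way from $F_{\lambda_-}\setminus F$ if $\lambda_->0$, and equals $\pi_2$ otherwise. By irreducibility, $J_c(\pi_3)<0$, and $J_c(\pi_1)>0$ when $\lambda_->0$.

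**Drawdown-Aware RVI Q-learning.** The learner works in epochs $k=2,4,8,\dots$ and explores through probes. A *probe* of $(s,a)$ has two parts:

1. *Recovery:* play the current $\pi_3$ until $Z\le z_2$, timing out after $4^k$ steps.
2. *Forced steps:* play action $a$ for $S$ steps. The first outcome observed from state $s$, if any, is the sample.

Write $\mathsf E^\ell[X]=\ell\log\mathbb Ee^{X/\ell}$ and $\mathsf E^\infty=\mathbb E$. The routine $\mathrm{RVI}(f,B,\ell)$ starts from $V=0$ and performs $k^5$ sweeps. Each sweep probes every pair in $B$ exactly $k^{18}$ times. Using the empirical averages of these fresh samples, it sets

$$Q(s,a)\leftarrow\widehat{\mathsf E}^{\ell}_{s,a}[f+V(s')],\qquad U(s)\leftarrow\min_{a:(s,a)\in B}Q(s,a),\qquad V\leftarrow(1-k^{-4})\big(U-U(s_{\rm ref})\big),$$

where $s_{\rm ref}$ is a fixed state. The routine returns the final $\hat\kappa=U(s_{\rm ref})$, the gaps $\hat\Delta=Q-U$, and a greedy rule. Let $\Gamma_k=\{1/k,2/k,\dots,k\}$.

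> **Algorithm 2** Drawdown-aware RVI Q-learning
>
> **Input:** nonincreasing $\epsilon_k\in[2^{-k},1]$. The initial controller parameters are arbitrary.
>
> **for** $k=2,4,8,\dots$
> 1. Run Algorithm 1 for $2^k$ steps.
> 2. For each $\lambda\in\Gamma_k$, call $\mathrm{RVI}(\lambda c-r,\mathcal S\times\mathcal A,\infty)$ and put $\hat g(\lambda)=-\hat\kappa$. Let $\hat\lambda_-,\hat\lambda_+$ be the smallest and largest grid points with $\hat g\le\min\hat g+2/k$.
> 3. Repeat the calls at $\hat\lambda_\pm$. Put $\hat F_\pm=\{\hat\Delta\le k^{-1/2}\}$ and $\hat F=\hat F_-\cap\hat F_+$. Declare Case I if $\hat F_-=\hat F_+$, and Case II otherwise. Declare $\lambda_->0$ exactly when $\hat\lambda_->k^{-1/2}$.
> 4. *Case I.* For $(f,B)=(-c,\hat F),(c,\hat F),(c,\mathcal S\times\mathcal A)$, find the least $\ell\in\Gamma_k$ for which $\mathrm{RVI}(f,B,\ell)$ returns $\hat\kappa\le-k^{-2}$. Call these values $\hat\ell_\downarrow,\hat\ell_\uparrow,\hat\ell_*$ and the returned rules $\pi_1,\pi_2,\pi_3$. If $\lambda_-=0$ was declared, skip the first search and use $\hat\ell_\downarrow=0$, $\pi_1=\pi_2$. With $\beta=\log(1/\epsilon_{2k})$, set $z_1=\hat\ell_\downarrow\beta+S+1$ and $z_2=z_1+\hat\ell_\uparrow\beta+S+1$.
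> 5. *Case II.* Take $\pi_2$ from $\mathrm{RVI}(c,\hat F,k)$. Tune the other parameters for $\epsilon_{2k}$, using $\hat F_\pm$ in place of $F_{\lambda_\pm}$.
>
> New parameters take effect in the next epoch. If an instruction is undefined, end the epoch and keep the old parameters.

**Remark.** Algorithm 2 needs no resets and stores no transition model. Up to time $T$ it keeps $O(|\mathcal S||\mathcal A|+\log^2T)$ numbers.

## 4. Optimality Analysis

This section states the guarantees. The proofs are in the supplementary material. Put $K=S+6$.

**The Logarithmic Frontier.** In Case I we need one lemma about the controller and one about arbitrary policies.

**Lemma 1.** *Run a controller tuned for $\epsilon$ from any state with $Z_0\le z_2+K$. Then $\mathbb EW_n$, and the expected total length of the spells begun by time $n$, are at most $C(1+\epsilon n)$.*

**Lemma 2.** *Suppose $\bar\ell>0$ and $R\ge1$. Every policy with $\mathbb EW_T\le R$ satisfies*

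$$\mathbb P(D_T\le d)\le C\big(e^{(d-\Psi(T,R))/\bar\ell}+R/T\big)\qquad\text{for all }d\ge0.$$

**Theorem 1.** *In Case I, for all large $T$ and uniformly over $\log T\le R\le T/\log T$,*

$$\mathcal D(T,R)=(\ell_\downarrow+\ell_\uparrow)\log(T/R)+\ell_*\log R+O(1).$$

The terms correspond to the controller's three zones. A margin of $\ell_\downarrow\log(T/R)$ keeps the unused allowance of order $R$. A further margin of $\ell_\uparrow\log(T/R)$ limits the number of spells to order $R$. The worst of these spells adds $\ell_*\log R$.

**The Hyperbolic Frontier.** In Case II, every rule in $F$ has zero mean cost, so the agent must pay for a restoring drift. Put $\mathrm{Loss}_n=\sum_{t<n}\Delta_{\lambda_-}(s_t,a_t)+\lambda_-L_n$.

**Lemma 3.** *Run a controller tuned for $\epsilon$ from any state with $Z_0\le z_2+K$. As $\epsilon\to0$, uniformly over $n\le e^{1/\epsilon}$,*

$$\mathbb E\,\mathrm{Loss}_n\le(1+o(1))\,w\sigma^2\epsilon n/2+C/\epsilon.$$

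**Theorem 2.** *In Case II, if $R/\sqrt T\to\infty$ and $R=o(T/\log T)$, then*

$$\mathcal D(T,R)=(1+o(1))\,\frac{w\sigma^2T}{2R}.$$

**The Calmar Ratio.** Let $c=-r$. Assumption 2 then says that some rule is profitable, and $g(\lambda)=(1+\lambda)\max_\pi J_r(\pi)$. So Assumption 3 is automatic, and Case I holds with $\lambda=0$ and $g^*=\max_\pi J_r(\pi)$. If $\ell_*=0$, some profitable rule has bounded drawdown and the optimal ratio stays bounded away from zero. Otherwise we have the following.

**Theorem 3.** *If $c=-r$ and $\ell_*>0$, then*

$$\sup_{\rm policies}\mathbb E\,\mathrm{Cal}_T=\frac{g^*}{\ell_*\log T+(\ell_\uparrow-\ell_*)\log\log T+O(1)}.\tag{4}$$

**Learning.** The last lemma shows that the learner finds tuned parameters, including when there are exact ties between rules.

**Lemma 4.** *With probability at least $1-Ce^{-\eta k^2}$, epoch $k$ produces parameters tuned for $\epsilon_{2k}$.*

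**Theorem 4.** *Algorithm 2 satisfies the following, with every step from time $0$ counted.*

*(a) In Case I, let $\log^{25}T\le R\le T/\log T$ and $\epsilon_k=\max(R/T,2^{-k})$. Then $\mathrm{Reg}_T=O(R)$ and $\mathbb ED_T\le\mathcal D(T,R)+O(1)$.*

*(b) In Case II, let $d/\log T\to\infty$, $d=o(\sqrt T)$ and $\epsilon_k=\max(1/d,2^{-k})$. Then $\mathbb ED_T\le(1+o(1))d$ and $\mathrm{Reg}_T\le(1+o(1))w\sigma^2T/(2d)$.*

*(c) If $c=-r$ and $\ell_*>0$, the horizon-independent choice $\epsilon_k=1/k$ attains (4) for all large $T$.*

## 5. Example

The algorithms of Suttle et al. (2021) return stationary policies. The following example shows that this class is too small for the Calmar ratio.

There is one state. The agent stakes $x\in\{\delta,1\}$, with $0<\delta<1$, and receives $r=x\xi$. Here $\xi=1$ with probability $q\in(1/2,1)$ and $\xi=-1$ otherwise. Put $\mu=2q-1$ and $\theta_0=\log(q/(1-q))$. Then $g^*=\mu$ and $\ell_*=\delta/\theta_0$, so Algorithm 2 achieves

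$$\log T\cdot\mathbb E\,\mathrm{Cal}_T\to\mu\theta_0/\delta.$$

A stationary randomized policy with stake $X$ defines an MDP with one action. Its risk scale $\ell$ solves $\mathbb E\chi(X/\ell)=1$, where $\chi(\theta)=\mathbb Ee^{-\theta\xi}$. Jensen's inequality gives $\chi(\mathbb EX/\ell)\le1$, and hence $\mathbb EX/\ell\le\theta_0$. By Theorem 3, this policy has limit $\mu\,\mathbb EX/\ell\le\mu\theta_0$. Every stationary policy therefore loses a factor of at least $1/\delta$.

## 6. Conclusion

We have determined the reward–drawdown frontier and the optimal Calmar ratio of finite irreducible MDPs, and shown that both are attainable without a model. The results concern a single cost signal, and the error terms depend on the instance. The sample sizes in Algorithm 2 were chosen to simplify the proof and are too large for practical use. Practical variants, several costs, and MDPs that are only communicating remain open.

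# Supplementary Material

## A. Preliminaries

**Fluctuations under one rule.** Suppose $\ell=\ell^f(\pi)<\infty$. Under $\pi$, from any state,

$$\mathbb P\Big(\sup_n\sum_{t<n}f_t>x\Big)\le Ce^{-x/\ell}\ \text{ if }\ell>0,\qquad \sup_n\sum_{t<n}f_t\le S\ \text{ if }\ell=0.\tag{5}$$

If $\ell>0$, then $\Lambda^f_\pi(1/\ell)=0$. With $u$ the Perron vector, $u(s_n)\exp(\sum_{t<n}f_t/\ell)$ is a positive martingale, and the maximal inequality applies. If $\ell=0$, no cycle of possible outcomes has positive total $f$, since otherwise $\Lambda^f_\pi(\theta)\to\infty$. Deleting cycles from a path then gives the bound.

A Chernoff bound at any $\theta>0$ with $\Lambda^f_\pi(\theta)<0$ also gives

$$\mathbb P\Big(\sum_{t<n}f_t>-\eta n\Big)\le Ce^{-\eta n}.\tag{6}$$

In particular, the time for the sum to fall by $x$ has mean at most $C(1+x)$.

**Stretches.** A *stretch* is a maximal run of steps that each start with $Z>z_2$. For Algorithm 2, we take these runs within one epoch and exclude forced steps. During a stretch, $\pi_3$ is played and $L$ is constant. Suppose that each stretch starts at $Z\le z_2+K$, and that the expected number of stretches is at most $M$, where $M\ge1$. A union bound in (5) shows that their overall maximum $Z^{\max}$ satisfies

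$$\mathbb E\big(Z^{\max}-z_2-\ell^c(\pi_3)\log M\big)^+\le C.\tag{7}$$

If the parameters vary between stretches, (7) holds with deterministic upper bounds for $z_2$ and $\ell^c(\pi_3)$.

**The multiplicative optimality equation.** Let $\pi$ minimize $\Lambda^f_\pi(\theta)$ over rules in $B$, and let $u>0$ be its Perron vector. Then

$$\min_{a:(s,a)\in B}\mathbb E_{s,a}[e^{\theta f}u(s')]=e^{\Lambda^f_\pi(\theta)}u(s).\tag{8}$$

Indeed, switching to an action with a smaller left side would strictly lower the spectral radius, by irreducibility and the Perron–Frobenius theorem.

Now suppose $\ell=\min_{\pi\in B}\ell^f(\pi)\in(0,\infty)$. At $\theta=1/\ell$, every rule in $B$ has $\Lambda^f_\pi(\theta)\ge0$, with equality for the minimizer. Hence there is $u>0$ with

$$\mathbb E_{s,a}[e^{f/\ell}u(s')]\ge u(s)\qquad\text{for all }(s,a)\in B.\tag{9}$$

**The additive optimality equation.** For any function $v$ of state-action pairs, the optimality equation of the MDP restricted to $F$ gives a function $\psi$ such that, for all $(s,a)$,

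$$v(s,a)+\mathbb E_{s,a}\psi(s')-\psi(s)\ge\min_{\pi\in F}J_v(\pi)-C\,\mathbf 1\{(s,a)\notin F\}.\tag{10}$$

## B. The Logarithmic Frontier

**Proof of Lemma 1.** Let the controller run forever, and call a time *low* if $Z<z_1$. Only steps taken at low times can increase $L$. Each spell starts at $Z\le z_2+K$. By (6), its conditional expected length is at most $C(1+\mathbb EG)\le C$.

Call a spell *primary* if it is the first spell, or the first after a low time. A primary spell other than the first requires a low time $t$ after which $\pi_2$ raises $Z$ from below $z_1+1$ to above $z_2$. For each $t$, this has probability at most $C\epsilon$, by (5) and the choice of $z_2-z_1$. So the expected number of primary spells begun by time $n$ is at most $1+C\epsilon n$.

Choose $H$ so that, from every state, the cost sums under $\pi_2$ never exceed $H$ with probability at least $1/2$. Choose $j$ so that, from every state, $j$ steps of $\pi_3$ have total cost at most $-H-K$ with probability at least $1/2$. Considering the event $G=j$, a spell ends at a low time or at $Z\le z_2-H$ with conditional probability at least $2^{-j-1}$. Thus, with conditional probability at least $2^{-j-2}$, no further spell starts before the next low time. Each primary spell therefore accounts for at most $2^{j+2}$ spells in expectation. This bounds the total spell length. It also bounds $\mathbb EN_n$, because $\pi_1,\pi_2\in F$.

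It remains to bound $L_n$ when $\lambda>0$. During a maximal run of low times starting at level $z$, the rule $\pi_1$ is played, and $L$ increases by at most $(\sup_i\sum_{t<i}(-c_t)-z)^+$, with time counted from the start of the run. Except for a run starting at time $0$, we have $z\ge z_1-1$. By (5), the expected increase is at most $C$ for the initial run and $C\epsilon$ for each other run. There are at most $n$ runs. ∎

**Proof of Lemma 2.** Fix $0\le b\le d$, with $b=d$ if $\ell_*=0$. In that case read $e^{(d-b)/\ell_*}$ as $1$. Put $\epsilon=e^{-b/\bar\ell}$. We will show that

$$\epsilon T\,\mathbb P(D_T\le d)\le C\big(\mathbb EW_T+e^{(d-b)/\ell_*}\big).\tag{11}$$

For $d\ge\ell_*\log R$, the lemma follows by taking $b=d-\ell_*\log R$. For smaller $d$, monotonicity gives the bound $CR/T$.

*Step 1: the potential.* Apply (9) to $(f,B)=(-c,F)$, $(c,F)$ and $(c,\mathcal S\times\mathcal A)$. Normalize the resulting vectors so that $\max u_\downarrow=\max u_\uparrow=1=\min u_*$. Define

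$$X^\downarrow=e^{-z/\ell_\downarrow}u_\downarrow(s),\qquad X^\uparrow=e^{(z-b)/\ell_\uparrow}u_\uparrow(s),\qquad X^*=e^{(z-b)/\ell_*}u_*(s),$$

omitting any component whose scale is zero. Let $X(s,z)$ be their maximum. For $0\le z\le d$ it has two properties.

(i) $X\ge\eta\epsilon$. Let $z_0=b\ell_\downarrow/\bar\ell$. Use $X^\downarrow$ for $z\le z_0$ and $X^\uparrow$ for $z\ge z_0$. If $\ell_\downarrow=0$, then $z_0=0$. If $\ell_\uparrow=0$, then $\ell_*=0$ and $z_0=b=d$. So an omitted component is never needed.

(ii) Either $X=X^*$ or $X\le1$. For $z\le b$, both $X^\downarrow$ and $X^\uparrow$ are at most $1$. For $z>b$, we have $0<\ell_*\le\ell_\uparrow$, so $X^*\ge\max(1,X^\uparrow)$.

Our potential is $\phi(X_t)$, where $X_t=X(s_t,Z_t)$ and

$$\phi(x)=x-\epsilon\log(1+x/\epsilon).$$

For $x\ge0$ we have $0\le\phi(x)\le x$, $0\le\phi'(x)\le1$, and $\phi''(x)=\epsilon/(\epsilon+x)^2$.

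*Step 2: fluctuations cannot be avoided for free.* For each component, with its data $(f,\ell,u)$, put

$$\xi=e^{f/\ell}u(s')/u(s),\qquad v(s,a)=\mathbb E_{s,a}(\xi-1)^2.$$

A rule with $J_v=0$ is flat, so $\min_{\pi\in F}J_v(\pi)>0$. Summing (10) gives a fixed block length $j$ such that, for each component and every policy,

$$\mathbb E_t\sum_{i=t}^{t+j-1}(\xi_i-1)^2\ge1-C\,\mathbb E_t[N_{t+j}-N_t].\tag{12}$$

Here $\mathbb E_t$ conditions on the history up to time $t$.

*Step 3: drift over a block.* Suppose $Z_t\le d$. Let $Y$ be a component attaining the maximum at time $t$, preferring $X^*$, and follow this component through the block. Its values stay within constant factors of $Y_t$. By (i) and (ii), $Y_i\ge\eta\epsilon$ throughout the block, and $Y_i\le C$ unless $Y=X^*$.

For the two components increasing in $z$, we have $Y_{i+1}\ge Y_i\xi_i$. For $X^\downarrow$, we have $Y_{i+1}\ge Y_i\xi_i-C(L_{i+1}-L_i)$. This component is present only when $\lambda>0$, so the correction is part of the waste. Since $\xi_i$ is bounded and $Y_i^2/(\epsilon+CY_i)^2\ge\eta$, Taylor's theorem gives

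$$\phi(Y_{i+1})\ge\phi(Y_i)+\phi'(Y_i)Y_i(\xi_i-1)+\eta\epsilon(\xi_i-1)^2-C(W_{i+1}-W_i).$$

By (9), the linear term has nonnegative conditional mean if $Y=X^*$ or $(s_i,a_i)\in F$. Otherwise it is at least $-C$, and the step is counted in $N$. Sum over the block and apply (12). Using $X_t=Y_t$, $X_{t+j}\ge Y_{t+j}$ and $\epsilon\le1$, we obtain

$$\mathbb E_t\phi(X_{t+j})-\phi(X_t)\ge\eta\epsilon-C\,\mathbb E_t[W_{t+j}-W_t].$$

*Step 4: stopping.* Let $\nu$ be the first multiple of $j$ with $Z_\nu>d$ or $\nu+j>T$. Summing over the blocks before $\nu$ gives

$$\eta\epsilon\,\mathbb E\nu\le\mathbb EX_\nu+C\,\mathbb EW_T.$$

Since $Z_\nu\le d+j$ and $\ell_\uparrow\ge\ell_*$, we have $X_\nu\le Ce^{(d-b)/\ell_*}$. On $\{D_T\le d\}$, we have $\nu\ge T-j$. This proves (11) for $T\ge2j$. Smaller $T$ are covered by increasing $C$. ∎

**Proof of Theorem 1.** For the upper bound, tune the controller for $\epsilon=\eta R/T$. Lemma 1 and (2) give $\mathrm{Reg}_T\le C(1+\eta R)$, which is at most $R$ for small $\eta$ and large $T$. The expected number of stretches is at most the expected total spell length, hence $O(R)$. By (7),

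$$\mathbb E(D_T-\Psi(T,R))^+\le C.\tag{13}$$

For the lower bound, we may assume $\bar\ell>0$, since otherwise $\Psi=0$. It suffices to consider policies with $\mathrm{Reg}_T\le R$ and $\mathbb ED_T\le\Psi$. Since $\Psi\le\bar\ell\log T\le\bar\ell R$, (2) gives $\mathbb EW_T\le CR$. Lemma 2 now yields

$$\mathbb E(\Psi-D_T)^+=\int_0^\Psi\mathbb P(D_T\le x)\,dx\le C+C\Psi R/T\le C.\qquad∎$$

## C. The Hyperbolic Frontier

Put $Y_t=Z_t+h(s_t)\ge0$, $m_t=m(s_t,a_t)$ and $l_t=L_{t+1}-L_t$. Then $Y_{t+1}=Y_t+y_t+l_t$. If $l_t>0$, then $Y_{t+1}\le C$. Hence

$$Y_{t+1}^2-Y_t^2=2Y_ty_t+y_t^2+O(l_t).\tag{14}$$

We write $m_t^+$ and $m_t^-$ for the positive and negative parts of $m_t$.

**Proof of Lemma 3.** Put $b=1/\epsilon$ and $M^\pm=\mathbb E\sum_{t<n}m_t^\pm$. The controller has $m_t<0$ only when $Y_t>b$, and $m_t>0$ only when $Y_t\le\sqrt b+C$. It departs from $\pi_2$ only at pairs with $|m|\ge\eta$. The Poisson equation for $y^2$ under $\pi_2$ therefore gives

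$$\mathbb E\sum_{t<n}y_t^2\le\sigma^2n+C(1+M^++M^-).$$

By (7) and $n\le e^b$, we have $\mathbb EY_n\le Cb$. Thus

$$M^++\mathbb EL_n=M^-+\mathbb EY_n-Y_0\le M^-+Cb.$$

Sum (14), take expectations, and use $Y_n^2\ge0$ and $Y_0\le b+C$. This gives

$$2bM^-\le\sigma^2n+Cb^2+C\sqrt b\,(M^++\mathbb EL_n)+CM^-.$$

Combining the last two displays yields $(2b-C\sqrt b)M^-\le\sigma^2n+Cb^2$.

By (3), every pair that the controller uses satisfies $\Delta_{\lambda_-}=wm^-$. So $\mathbb E\,\mathrm{Loss}_n=wM^-+\lambda_-\mathbb EL_n$. If $\lambda_->0$, then $\ell^{-c}(\pi_1)<\infty$, and the argument for low times in Lemma 1 gives $\mathbb EL_n\le C+Cne^{-\eta\sqrt b}$. ∎

**Proof of Theorem 2.** For the upper bound, fix $\delta>0$ and take $1/\epsilon=(1+\delta)w\sigma^2T/(2R)$. Then $\log T=o(1/\epsilon)$ and $1/\epsilon=o(R)$. Lemma 3 and (1) give $\mathrm{Reg}_T\le R$ for large $T$, and (7) gives $\mathbb ED_T\le1/\epsilon+C\log T$. Now let $\delta\to0$.

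For the lower bound, put $d=T/R=o(\sqrt T)$. Consider any sequence of policies with $\mathrm{Reg}_T\le R$ and $\mathbb ED_T=O(d)$. By (3), $\Delta_{\lambda_-}\ge wm^-$ at every pair. So (1) gives

$$w\,\mathbb E\sum_{t<T}m_t^-\le R+O(d)=(1+o(1))R.\tag{15}$$

By (2), $N_T$ and $L_T$ are $o_P(T)$. So is $Y_T^2$. Summing (10) with $v(s,a)=\mathbb E_{s,a}y^2$ leaves only a martingale error with bounded increments, and gives $\sum_{t<T}y_t^2\ge\sigma^2T-o_P(T)$.

Next, stop the martingale $\sum_tY_t(y_t-m_t)$ when $Z$ first exceeds $Hd$, for a fixed $H\ge1$. Its second moment at time $T$ is $O(H^2d^2T)=o(T^2)$. The probability of stopping is $O(1/H)$. Since $H$ is arbitrary, the unstopped martingale is $o_P(T)$.

Summing (14) and using $0\le Y_t\le D_T+C$, we conclude that

$$2(D_T+C)\sum_{t<T}m_t^-\ge\sigma^2T-o_P(T).$$

The square root of the left side therefore has expectation at least $(1-o(1))\sigma\sqrt T$. By the Cauchy–Schwarz inequality,

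$$2(\mathbb ED_T+C)\,\mathbb E\sum_{t<T}m_t^-\ge(1-o(1))\sigma^2T.$$

Together with (15), this proves the theorem. ∎

## D. The Calmar Ratio

**Proof of Theorem 3.** Put $\Psi_T=\Psi(T,T/\log T)$. We must show that the supremum equals $g^*/\Psi_T+O(\log^{-2}T)$.

By the optimality equation, $\sum_{t<T}r_t$ is at most $Tg^*+C$ plus a martingale with bounded increments. Hence every policy satisfies

$$\mathrm{Reg}_T\ge-C,\qquad\mathbb E(\bar r_T-g^*)^+\le C/\sqrt T.\tag{16}$$

*Attainability.* Consider any policy with

$$\mathrm{Reg}_T=O(T/\log T),\qquad\mathbb E(D_T-\Psi_T)^+=O(1).\tag{17}$$

The controller in (13), with $R=T/\log T$, is one. Let $H=\max(1+D_T,\Psi_T)$. Since $-T\bar r_T\le D_T$, we have

$$\mathrm{Cal}_T\ge\frac{\bar r_T^+}{H}-\frac1T\ge\frac{g^*}{H}-\frac{(g^*-\bar r_T)^+}{\Psi_T}-\frac1T.$$

By (16) and (17), $\mathbb E(g^*-\bar r_T)^+=O(1/\log T)$. By Jensen's inequality, $\mathbb E[1/H]\ge1/(\Psi_T+C)$. This gives the required lower bound.

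*Optimality.* Fix any policy and put $d_0=\ell_*(\log T-2\log\log T)$. Since $\bar r_T\le1$,

$$\mathbb E\,\mathrm{Cal}_T\le\mathbb E[\bar r_T^+;D_T\le d_0]+\frac{\mathbb E\bar r_T^+}{\Psi_T}+\frac1{d_0\Psi_T}\int_{d_0}^{\Psi_T}\mathbb P(D_T\le z)\,dz.\tag{18}$$

For the first term, let $X_t=e^{Z_t/\ell_*}u_*(s_t)$. By (9) and $e^l\ge1+l$, the process $X_t-\eta L_t$ is a submartingale. Stop it at $T$ or when $Z$ first exceeds $d_0$. This gives $\mathbb E[L_T;D_T\le d_0]\le Ce^{d_0/\ell_*}$. Since $T\bar r_T=L_T-Z_T\le L_T$, the first term is at most $C/\log^2T$.

For the other terms, put $x=\max(1,\mathrm{Reg}_T\log T/T)$ and $\alpha=g^*/(1+g^*)$. For all $z\ge-1$,

$$z^+\le g^*-\alpha(g^*-z)+(z-g^*)^+.$$

With (16), this yields $\mathbb E\bar r_T^+\le g^*-(\alpha x-C)/\log T$.

Since $\lambda=0$, (2) gives $\mathbb EW_T\le CxT/\log T$. The corresponding value of $\Psi$ is at least $\Psi_T-C\log x-C$. Also $\Psi_T-d_0=O(\log\log T)$. By Lemma 2 and the trivial bound $\mathbb P\le1$, the integral in (18) is at most

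$$C+C\log x+Cx\frac{\log\log T}{\log T}.$$

Altogether,

$$\mathbb E\,\mathrm{Cal}_T\le\frac{g^*}{\Psi_T}+\frac{C+C\log x-(\eta-o(1))x}{\log^2T}.$$

For large $T$, the last numerator is bounded above uniformly in $x\ge1$. ∎

## E. Learning

**Proof of Lemma 4.** Small $k$ are covered by the constant, so let $k$ be large.

*Samples.* An epoch contains $O(k^2)$ calls to RVI, and hence $O(k^{25})$ probes. The rule that always plays $a$ is irreducible. So each probe yields a sample with conditional probability at least $\eta$, whatever the current parameters. Successive samples of a pair are independent with law $p(\cdot\mid s,a)$.

Apply Hoeffding's inequality, with a union bound over batches and sample counts. With probability $1-Ce^{-\eta k^2}$, every batch has at least $\eta k^{18}$ samples, and all its empirical frequencies are within a factor $e^{\pm k^{-8}}$ of the true probabilities. We work on this event.

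*Accuracy of RVI.* Consider one call, and let

$$\mathcal TV(s)=\min_{a:(s,a)\in B}\mathsf E^\ell_{s,a}[f+V(s')].$$

This operator is monotone and commutes with adding constants. It is therefore nonexpansive in the supremum norm and in the span $\mathrm{sp}(V)=\max V-\min V$. Put $\kappa(\pi)=\ell\Lambda^f_\pi(1/\ell)$, or $J_f(\pi)$ if $\ell=\infty$, and let $\kappa=\min_{\pi\in B}\kappa(\pi)$.

There is $V^*$ with $\mathcal TV^*=V^*+\kappa$ and $\mathrm{sp}(V^*)\le Ck$. For $\ell=\infty$, take the optimal bias and note that $|f|\le k+1$. For finite $\ell\le k$, take $V^*=\ell\log u$ from (8). Along each possible transition of the minimizing rule, (8) gives $V^*(s')-V^*(s)\le2+C\ell$, and irreducibility bounds the span.

Let $\gamma=1-k^{-4}$, and let $V^\circ$ be the fixed point of $\gamma\mathcal T$. Then $\mathrm{sp}(V^\circ-\gamma V^*)\le\gamma\,\mathrm{sp}(V^\circ-V^*)$, which implies $\mathrm{sp}(V^\circ)\le2\,\mathrm{sp}(V^*)\le Ck$.

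Let $e_i=\mathrm{sp}(V_i-V^\circ)$ after $i$ sweeps. The sampling error in $Q$ is at most $Ck^{-8}(k+e_i)$. Thus

$$e_{i+1}\le(1-k^{-4}/2)e_i+Ck^{-7}.$$

The input $V$ of the last sweep therefore has $\mathrm{sp}(V-V^\circ)\le Ck^{-3}$, and hence $\mathrm{sp}(\mathcal TV-V)\le Ck^{-3}$.

Monotonicity gives $\min(\mathcal TV-V)\le\kappa\le\max(\mathcal TV-V)$. The same bounds hold for $\kappa(\hat\pi)$ with the operator of the returned rule $\hat\pi$. Therefore

$$|\hat\kappa-\kappa|\le Ck^{-3},\qquad\kappa(\hat\pi)\le\kappa+Ck^{-3}.\tag{19}$$

If $\ell=\infty$, let $P$ be the transition matrix of a rule greedy for $V^*$. Then $V-V^*\le P(V-V^*)+Ck^{-3}$. Running this chain until it hits a minimizer of $V-V^*$ gives $\mathrm{sp}(V-V^*)\le Ck^{-3}$. So the gaps $\hat\Delta$ are also accurate to $Ck^{-3}$.

*Multipliers.* The function $g$ is $1$-Lipschitz and grows at least linearly away from $[\lambda_-,\lambda_+]$. By (19), $|\hat\lambda_\pm-\lambda_\pm|\le C/k$. Since $\Delta_\lambda$ is Lipschitz in $\lambda$, we get $\hat F_\pm=F_{\lambda_\pm}$. Both declarations in step 3 are then correct.

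*Case I.* Consider one search, and let $\pi$ attain the true minimum $\ell_0=\min_{\pi\in B}\ell^f(\pi)$. At a grid point $\ell\in[\ell_0+1/k,\ell_0+2/k]$, we have $\ell\Lambda^f_\pi(1/\ell)\le-\eta/k$. If $\ell_0>0$, this holds because convexity gives $\Lambda^f_\pi$ a positive derivative at its root $1/\ell_0$. If $\ell_0=0$, then $\Lambda^f_\pi$ is convex and negative on $(0,\infty)$, hence nonincreasing, so $\Lambda^f_\pi(1/\ell)\le\Lambda^f_\pi(1)<0$.

By (19), the search returns $\hat\ell\le\ell_0+2/k$ and a rule with $\kappa(\hat\pi)<0$. Thus

$$\ell_0\le\ell^f(\hat\pi)\le\hat\ell\le\ell_0+2/k.$$

There are finitely many rules, so $\hat\pi$ attains $\ell_0$ exactly. Since $\beta\le2k\log2$, the errors add at most $8\log2<6$ to $z_2$. The parameters are therefore tuned.

*Case II.* Under any $\pi\in F$, the sum $\sum c_t$ differs by a bounded amount from the martingale $\sum y_t$. Its asymptotic variance is thus $J_{y^2}(\pi)$, and

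$$k\Lambda^c_\pi(1/k)=J_{y^2}(\pi)/(2k)+O(k^{-2}).$$

By (19) and finiteness of the set of rules, the returned rule attains $\sigma^2$. ∎

**Proof of Theorem 4.** Call epoch $k$ *ready* if it starts with parameters tuned for $\epsilon_k$ and with $Z\le z_2+K$. Call it *bad* if it is not ready or one of its recoveries times out.

*Bad epochs cost $O(1)$.* Epoch $k$ always ends by a deterministic time $t_k\le Ck^{25}4^k$. Up to its first timeout, each of its recoveries starts with

$$Z-z_2\le\max(t_{k/2}+2^k,S)\le Ck^{25}2^k.$$

If the parameters are tuned, (6) bounds the probability of any timeout by $Ck^{25}e^{-\eta4^k}$.

Suppose epoch $k/2$ uses tuned parameters, has no timeout, and produces tuned parameters. It ends at most $S$ above its own level $z_2$, and that level exceeds the next one by at most $6$. So epoch $k$ is ready. By Lemma 4, epoch $k$ is bad with probability at most $Ce^{-\eta k^2}$.

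Let $\tau$ be the end of the last bad epoch, or $0$ if there is none. Then $\mathbb E\tau\le C\sum_kt_ke^{-\eta k^2}\le C$. Up to time $\tau$ we have $Z\le\tau$, and both the waste and the loss are at most $C\tau$. Their increments are nonnegative, so it remains to bound the contribution of each ready epoch up to its first timeout. Readiness is known when an epoch starts, so Lemmas 1 and 3 apply conditionally.

Only epochs $k\le\bar k$ can start by time $T$, where $\bar k$ is the largest power of two not exceeding $2\log_2T$. In the portions under consideration, every recovery after the first starts at $Z\le z_2+S$ and has expected length $O(1)$. Forced steps keep $Z\le z_2+S$.

*Case I.* The first recovery of an epoch is part of a spell that the controller would have run had it continued. Lemma 1 therefore covers its length. In epoch $k$ and before time $T$, both the expected waste and the expected number of stretches are at most $C(\epsilon_k\min(2^k,T)+k^{25})$. Put

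$$\bar R=\sum_{k\le\bar k}\epsilon_k\min(2^k,T)+\log^{25}T,$$

where the sum runs over epochs. By (2) and (7),

$$\mathrm{Reg}_T\le C\bar R,\qquad\mathbb E\big(D_T-\bar\ell\log(1/\epsilon_{\bar k})-\ell_*\log\bar R\big)^+\le C.$$

In (a), $\bar R=O(R)$ and $\epsilon_{\bar k}\ge R/T$, so the claim follows from Theorem 1. In (c), $\bar R=O(T/\log T)$ and $1/\epsilon_{\bar k}\le2\log_2T$. This gives (17), which was shown to imply (4).

*Case II.* By (6) and (7), the first recovery in epoch $k$ has expected length $O(k)$. All probes together therefore contribute expected loss $O(\log^{25}T)$. The control stages with $2^k\le\sqrt T$ contribute $O(\sqrt T)$.

At most two other control stages start by time $T$, and both have $\epsilon_k=1/d$. Their lengths before time $T$ are known when they start and total at most $T$. Lemma 3 and (1) give

$$\mathrm{Reg}_T\le(1+o(1))\frac{w\sigma^2T}{2d}+O\big(d+\sqrt T+\log^{25}T\big)=(1+o(1))\frac{w\sigma^2T}{2d}.$$

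Finally, there are at most $T$ stretches, and every tuned level $z_2$ is at most $d$. By (7), $\mathbb ED_T\le d+C\log T=(1+o(1))d$. This proves (b). ∎
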